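# Sharp Identification of Panel Multinomial Choice Models with Infinite-Dimensional Fixed Effects and Any Number of Periods

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gao and Li derive an identified set for the index coefficients of a nonseparable panel multinomial choice model under pairwise time homogeneity. They prove it sharp for two periods and leave longer panels open. We characterize the sharp set for any number of periods under the same assumptions. A family of bounded moment inequalities describes it exactly when covariates are discrete, and up to an unavoidable total variation closure in general. With three or more periods, the Gao–Li set can be a half-space although the coefficients are point identified up to scale. Membership in the sharp set is NP-hard to decide, already with three periods and two products. If homogeneity holds given the whole covariate history, five explicit inequalities are sharp for three periods and any number of products.

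## 1 Introduction

This paper determines what a panel of any fixed length reveals about the coefficients in the multinomial choice model of Gao and Li (2020). In that model a consumer chooses

$$
Y_t=\arg\max_{j\in\{1,\dots,J\}}u(X_{jt}'\beta_0,A_j,\epsilon_{jt}),\qquad t=1,\dots,T.
$$

The unknown function $u$ is increasing in the index, and the fixed effects and errors have arbitrary dimension. The errors of any two periods have the same distribution given the fixed effects and the covariates *of those two periods*.

Gao and Li compare periods in pairs and obtain a set $B_0$ that contains $\beta_0$. Their Theorem 2 shows that $B_0$ is sharp when $T=2$. They leave $T\ge3$ open because the latent distributions built for different pairs have to be fitted together. We show that in general they cannot be, and we find the missing restrictions.

Our main result, Theorem 1, gives a family of moment inequalities in observables for every $T$ and $J$. Up to explicit constants, its largest violation is the total variation distance from the data to the model. The inequalities therefore describe exactly the coefficients that no test can reject. With discrete covariates they describe the sharp set itself.

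The gain can be large. For every $T\ge3$ and $J\ge2$, Theorem 2 exhibits data for which $B_0$ is an open half-space and the sharp set is a single ray.

The tractability of the sharp set depends on the form of homogeneity. Under the pairwise form, membership is NP-hard for $T=3$ and $J=2$ (Theorem 3). Under homogeneity given all covariates, membership is a linear program of polynomial size whenever $J$ or $T$ is fixed. For $T=3$ it reduces to five inequalities (Theorem 4).

The results have limitations. With continuous covariates our inequalities may describe only the closure of the sharp set, in the sense of Section 2.1. Proposition 2 shows that no family of bounded moment inequalities can do better. We also provide an estimator only for covariates with finite support.

This paper belongs to the literature on time homogeneity that begins with Manski (1987) and includes Shi, Shum and Song (2018). Pakes and Porter (2024) prove two-period sharpness in the additive model, and Gao and Li build on their argument. Mbakop (2023) gives an algorithm that generates sharp inequalities for longer additive panels. He conditions on the whole covariate history, so each covariate value can be treated separately. Pairwise homogeneity does not allow this. Gao and Wang (2024) prove all-period sharpness for binary choice under partial stationarity, and our Proposition 1 borrows their device of comparing several periods with a common threshold.

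Our duality step follows Ekeland, Galichon and Henry (2010), Schennach (2014) and Li (2026); see also Chesher, Rosen and Zhang (2026). In general such arguments identify the parameters at which the latent restrictions hold approximately. Botosaru, Loh and Muris (2026) instead characterize the total variation closure in a broad class of models, through a game played over latent distributions. We prove that the two notions coincide in the present model, with a linear error bound, and we eliminate the latent distribution.

Section 4 uses mixtures of rational choice patterns, as in Kitamura and Stoye (2018), and the network flow representation of Fiorini (2004). Its network adapts the one that Chang, Saito and Zhu (2026) build on sets of budgets. Our additions there are the size bound and the three-period closed form with ties.

Section 2 states the model and the main results. Section 3 treats estimation and computation, Section 4 studies the stronger homogeneity assumption, and Section 5 concludes. Longer proofs are in the appendices.

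## 2 Panel Multinomial Choice Model

### 2.1 Model and Assumptions

Let $\mathcal J=\{1,\dots,J\}$ and $\mathcal T=\{1,\dots,T\}$ with $J,T\ge2$. We omit the individual subscript and write $X_{jt}\in\mathbb R^D$, $X_t=(X_{jt})_{j}$, $X=(X_t)_t$ and $Y=(Y_t)_t$. The model is

$$
Y_t=j\iff u(X_{jt}'\beta_0,A_j,\epsilon_{jt})>\max_{k\ne j}u(X_{kt}'\beta_0,A_k,\epsilon_{kt}).\tag{1}
$$

The variables $A_j$ and $\epsilon_{jt}$ take values in arbitrary measurable spaces. As is implicit in Gao and Li, $u$ is jointly measurable and the maximizer is almost surely unique. Put $\omega_t=(A_j,\epsilon_{jt})_{j\in\mathcal J}$ and $u_j(d,\omega_t)=u(d,A_j,\epsilon_{jt})$.

**Assumption 1 (Random Sampling).** The data are $N$ independent draws from the law $P$ of $(Y,X)$.

**Assumption 2 (Monotonicity).** The function $u$ is weakly increasing in its first argument.

**Assumption 3 (Pairwise Time Homogeneity).** For all $t\ne s$, $(X_t,X_s,\omega_t)$ and $(X_t,X_s,\omega_s)$ have the same law.

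These are the assumptions of Gao and Li. For a candidate $b\in\mathbb R^D$, write $\delta_{jt}=X_{jt}'b$ and $\delta_t=(\delta_{jt})_j$. A *structure at $b$* is a function $u$ and a law of $(X,\omega_1,\dots,\omega_T)$ satisfying Assumptions 2 and 3, with choices given by (1) at $b$. Let $M(b)$ be the set of laws of $(Y,X)$ generated by these structures.

With $d_{TV}(P,P')=\sup_E|P(E)-P'(E)|$, define

$$
\Delta(b)=\inf_{P'\in M(b)}d_{TV}(P,P'),\qquad B^*=\{b:P\in M(b)\},\qquad \bar B=\{b:\Delta(b)=0\}.
$$

The set $B^*$ is the sharp identified set. We call $\bar B$ its *total variation closure*. If $b\in\bar B$, a level-$\alpha$ test of $M(b)$ rejects under $P$ with probability at most $\alpha$ at every sample size, because $d_{TV}(P^N,P'^N)\le N\,d_{TV}(P,P')$.

The Gao–Li set $B_0$ consists of all $b$ such that, for all $t\neq s$ and $\tilde{\mathcal J}\subseteq\mathcal J$, almost surely,

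$$
\left.\begin{array}{l}\delta_{jt}\le\delta_{js}\ \ \forall j\in\tilde{\mathcal J}\\ \delta_{kt}\ge\delta_{ks}\ \ \forall k\notin\tilde{\mathcal J}\end{array}\right\}
\ \Longrightarrow\
\mathbb P(Y_t\in\tilde{\mathcal J}\mid X_t,X_s)\le\mathbb P(Y_s\in\tilde{\mathcal J}\mid X_t,X_s).\tag{2}
$$

These restrictions can be written as bounded unconditional moment inequalities, which survive total variation limits. Hence $B^*\subseteq\bar B\subseteq B_0$.

### 2.2 Key Identification Strategy

We first derive some explicit restrictions beyond (2). The idea is to ask what the consumer would choose at a reference vector of indices $d\in\mathbb R^J$. Define the observable events

$$
\begin{aligned}
W_{jt}(d)&=\{Y_t=j,\ \delta_{jt}\le d_j,\ \delta_{kt}\ge d_k\ \forall k\ne j\},\\
L_{jt}(d)&=\{\delta_{jt}\ge d_j,\ \text{and } Y_t=k\text{ for some }k\ne j\text{ with }\delta_{kt}\le d_k\}.
\end{aligned}
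$$

**Proposition 1 (Multi-Period Restrictions).** *Take a structure at $b$, a function $Z$ of $X$, and a set $C\subseteq\mathcal T$ such that the law of $(Z,\omega_t)$ is the same for all $t\in C$. For every measurable $d=d(Z)$, almost surely,*

$$
\sum_j\max_{t\in C}\mathbb P(L_{jt}(d)\mid Z)\le J-1,\qquad \sum_j\max_{t\in C}\mathbb P(W_{jt}(d)\mid Z)\le1.\tag{3}
$$

*Proof.* By monotonicity, $j$ is not a maximizer of $k\mapsto u_k(d_k,\omega_t)$ on $L_{jt}(d)$, and it is the unique maximizer on $W_{jt}(d)$. Given $Z$, the probabilities of these two latent events do not depend on $t\in C$. At most $J-1$ products fail to be maximizers, and at most one is a unique maximizer. ∎

Suppose that the indices of the periods in $C$ are functions of $Z$. Take $d$ to be their coordinatewise maximum in the first inequality and their coordinatewise minimum in the second. This gives the *peak* and *trough* inequalities

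$$
\sum_j\mathbb P(Y_{\tau_j}=j\mid Z)\ge1\quad\text{whenever }\tau_j\in\arg\max_{t\in C}\delta_{jt}\text{ for all }j,\tag{4}
$$

$$
\sum_j\mathbb P(Y_{\tau_j}=j\mid Z)\le1\quad\text{whenever }\tau_j\in\arg\min_{t\in C}\delta_{jt}\text{ for all }j.\tag{5}
$$

With $Z=(X_t,X_s)$ and $C=\{t,s\}$, inequality (4) is (2). Assumption 3 also permits $Z=X_r$ with any $C$, since each $(X_r,\omega_t)$ has the law of $(X_r,\omega_r)$. This second choice is not used by $B_0$.

### 2.3 All-Period Sharpness

To obtain all restrictions, we replace the unknown utility by a countable set of step functions. A *type* is a tuple $\theta=(\theta^1,\dots,\theta^J)$ of weakly increasing, right-continuous step functions on $\mathbb R$. Each has finitely many jumps, all at dyadic rationals, and $\theta^j$ takes values in $j+J\mathbb Z$. The set $\Theta$ of types is countable. No two products tie, so the choice $c_\theta(d)=\arg\max_j\theta^j(d_j)$ is unique.

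Let $\mathcal H$ be the set of families $h=(h_{ts})_{t\ne s}$ of measurable functions with values in $[-1,1]$ that satisfy $h_{ts}(x_t,x_s,\theta)=-h_{st}(x_s,x_t,\theta)$. Define

$$
m_h(Y,X;b)=\sum_{t}\ \sup_{\theta\in\Theta:\ c_\theta(\delta_t)=Y_t}\ \sum_{s\ne t}h_{ts}(X_t,X_s,\theta),
\qquad
Q(b)=\sup_{h\in\mathcal H}\big\{-\mathbb E_P\,m_h(Y,X;b)\big\}.\tag{6}
$$

Taking $h=0$ shows that $Q\ge0$. The supremum over types lies outside the sum over $s$. Thus a single period-$t$ type must serve in all $T-1$ comparisons that involve period $t$.

Call a pair $\{t,s\}$ *revealing* if $X$ is almost surely a function of $(X_t,X_s)$.

**Theorem 1 (All-Period Sharpness).** *Let $T,J\ge2$ and let $P$ be any law of $(Y,X)$.*

*(a) For every $b\in\mathbb R^D$,*

$$
\frac{Q(b)}{2T(T-1)}\ \le\ \Delta(b)\ \le\ 18\,Q(b).
$$

*Consequently,*

$$
\bar B=\{b:\ \mathbb E_P\,m_h(Y,X;b)\ge0\ \text{ for all }h\in\mathcal H\}.
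$$

*(b) We have $B^*=\bar B$ if $X$ takes countably many values, or if the revealing pairs form a connected graph on $\mathcal T$.*

The second condition in (b) always holds for $T=2$. In that case the three sets $B^*$, $\bar B$ and $B_0$ coincide by Gao and Li's theorem.

The main step in the proof is a repair argument. Duality supplies types that match the data and satisfy Assumption 3 approximately. We then add a small auxiliary population that cancels the discrepancies of all pairs at once.

Some condition is needed in part (b).

**Proposition 2 (The Closure Cannot Be Dropped).** *For $T=3$ and $J=2$, there is a law $P$ generated by the model for which $B^*\ne\bar B$.*

Every bounded moment inequality valid on $M(b)$ also holds at $P$ when $b\in\bar B$. So no family of such inequalities describes $B^*$ for all covariate distributions.

We next show how much pairwise comparisons can lose. Let $e_1,\dots,e_D$ be the unit vectors.

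**Theorem 2 (The Pairwise Set Is Not Sharp).** *Let $T\ge3$, $J\ge2$ and $D\ge2$.*

*(a) There is a structure at $\beta_0=e_1$, with bounded discrete covariates, for which*

$$
B_0=\{b:b_1>0\},\qquad B^*=\bar B=\{\lambda e_1:\lambda>0\}.
$$

*(b) If $J\ge3$, there is such a structure with the same $B^*$ in which Lebesgue-almost every $b$ with $b_1>0$ satisfies (2), even when its probabilities are conditioned on all of $X$.*

The two parts reflect different sources of information. In (a), a third period supplies a conditioning variable. In (b), it closes a revealed preference cycle that no pair of periods detects.

## 3 Estimation and Computation

### 3.1 Criterion Function and Set Estimator

Suppose that $X$ has finite support. Types then induce finitely many choice rules on the support, and we keep one type for each rule. By Lemma 2 in Appendix A, $Q(b)$ is the value of the linear program

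$$
\min_{\mu\ge0}\ \sum_{t<s}\ \sum_{x_t,x_s,\theta}\Big|\sum_{(x_r)_{r\ne t,s}}\big(\mu_t(x,\theta)-\mu_s(x,\theta)\big)\Big|
\quad\text{s.t.}\quad
\sum_{\theta:\,c_\theta(\delta_t)=j}\mu_t(x,\theta)=P(X=x,Y_t=j)\ \ \forall x,j,t.
$$

Merging types with the same rule does not change the value, because it preserves the constraints and cannot raise the objective. Let $\hat Q$ be the value at the empirical law $P_N$. As in Chernozhukov, Hong and Tamer (2007), we use a level set $\hat B=\{b:\hat Q(b)\le c_N\}$.

**Proposition 3 (Consistency).** *Suppose that Assumption 1 holds and $X$ has finite support. If $c_N\to0$ and $\sqrt N c_N\to\infty$, then $\mathbb P(\hat B=B^*)\to1$.*

*Proof.* Since $|m_h|\le T(T-1)$,

$$
\sup_b|\hat Q(b)-Q(b)|\le2T(T-1)\,d_{TV}(P_N,P)=O_p(N^{-1/2}).
$$

The program depends on $b$ only through the weak ordering of each product's index values on the support. So $Q$ takes finitely many values and is bounded away from zero outside $\{Q=0\}$. This set is $B^*$ by Theorem 1. ∎

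### 3.2 Computational Complexity

The number of choice rules can be exponential in the size of the support, whereas (2) is easy to check. The difference is inherent in the model.

**Theorem 3 (Hardness).** *Fix $T=3$, $J=2$, $D=2$ and $b=(1,0)'$. Given a law $P$ as a finite list of rational support points and probabilities, deciding whether $b\in B^*$ is NP-hard. This remains true when $P$ is known to be generated by the model and $b$ is known to lie in $B_0$.*

Unless $\mathsf P=\mathsf{NP}$, therefore, no set of restrictions that can be checked in polynomial time is always sharp under Assumption 3 with three periods.

## 4 Homogeneity Given the Covariate History

Many papers impose the following stronger condition.

**Assumption 3\*.** The law of $(X,\omega_t)$ does not depend on $t$.

Let $B^\dagger\subseteq B^*$ be the sharp set under Assumption 3\*. The two assumptions are equivalent when the revealing pairs form a connected graph. In that case the results below also apply under Assumption 3.

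Fix a value of $X$ and write $p_{jt}=\mathbb P(Y_t=j\mid X)$. For nonempty $R\subseteq\mathcal T$, let $S_j(R)=\arg\max_{t\in R}\delta_{jt}$. Consider the network whose arc $(R,j)$ leads from $R$ to $R\setminus S_j(R)$, keeping only the nodes reachable from $\mathcal T$.

A path from $\mathcal T$ to $\emptyset$ defines a choice sequence: when it uses arc $(R,j)$, product $j$ is assigned to the periods in $S_j(R)$. Let $\mathcal P(\delta)$ be the convex hull of the zero-one matrices of these sequences. By flow decomposition, $p\in\mathcal P(\delta)$ if and only if some nonnegative unit flow $f$ from $\mathcal T$ to $\emptyset$ satisfies

$$
p_{jt}=\sum_{R:\ t\in S_j(R)}f(R,j)\qquad\text{for all }j,t.
$$

For each product $j$, rank the periods by decreasing $\delta_{jt}$, breaking ties by increasing $p_{jt}$. Let $p_j^{(k)}$ be its choice probability in the period ranked $k$th. Let $p_j^{ts}$ be its choice probability in whichever of $t$ and $s$ is ranked earlier.

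**Theorem 4 (Sharpness Given the History).** *For any distribution of $X$:*

*(a) $b\in B^\dagger$ if and only if $p\in\mathcal P(\delta)$ almost surely. The network has at most $\min\{2^T,(T+1)^J\}$ nodes.*

*(b) If $T=3$, then for every $J$, $b\in B^\dagger$ if and only if, almost surely,*

$$
\sum_jp_j^{12}\ge1,\quad\sum_jp_j^{13}\ge1,\quad\sum_jp_j^{23}\ge1,\quad\sum_jp_j^{(1)}\ge1,\quad\sum_jp_j^{(3)}\le1.\tag{7}
$$

*(c) If $J=2$ or $T=2$, then $b\in B^\dagger$ if and only if $\sum_jp_j^{ts}\ge1$ almost surely for all $t\ne s$.*

The last two inequalities in (7) have a simple reading. The shares of the products, each measured in its own best period, add up to at least one. Measured in their worst periods, they add up to at most one.

Part (c) includes Gao and Li's two-period theorem. For $J=2$ it uses a standard monotone coupling; see Bhattacharya (2021) for a cross-sectional analogue. By Theorem 2(b), whose example satisfies Assumption 3\*, part (c) fails whenever $J,T\ge3$ and $D\ge2$.

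When no product has the same index in two periods, the feasible choice sequences correspond to acyclic graphs on $\mathcal T$. Inequality (4) is then the cluster inequality of Jaakkola et al. (2010) for Bayesian networks, and (7) corresponds to the three-node polytope described by Cussens et al. (2017). Our proof does not use those results. It covers ties, which always occur when there is an outside option with constant index.

## 5 Conclusion

Pairwise comparisons exhaust the identifying content of the Gao–Li model for two periods, but not for any longer panel. The inequalities in Theorem 1 exhaust it for every panel length, up to a closure that no test can detect. Inference based on these inequalities with continuous covariates remains to be developed.

## References

Bhattacharya, D. (2021). The empirical content of binary choice models. *Econometrica* 89, 457–474.

Botosaru, I., I. Loh and C. Muris (2026). An adversarial approach for models with a linear-in-measures representation: Identification, computation, and inference. arXiv:2609.32076.

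Chang, H., K. Saito and M. Zhu (2026). Random utility models in the consumption-budget setting: Vertex and network-flow characterizations. arXiv:2611.17692.

Chernozhukov, V., H. Hong and E. Tamer (2007). Estimation and confidence regions for parameter sets in econometric models. *Econometrica* 75, 1243–1284.

Chesher, A., A. Rosen and Y. Zhang (2026). The projection solution to the incidental parameter problem. arXiv:2607.10043.

Cussens, J., M. Järvisalo, J. Korhonen and M. Bartlett (2017). Bayesian network structure learning with integer programming: Polytopes, facets and complexity. *Journal of Artificial Intelligence Research* 58, 185–229.

Ekeland, I., A. Galichon and M. Henry (2010). Optimal transportation and the falsifiability of incompletely specified economic models. *Economic Theory* 42, 355–374.

Fiorini, S. (2004). A short proof of a theorem of Falmagne. *Journal of Mathematical Psychology* 48, 80–82.

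Gao, W. Y. and M. Li (2020). Identification of semiparametric panel multinomial choice models with infinite-dimensional fixed effects. arXiv:2009.00085, revised version.

Gao, W. Y. and R. Wang (2024). Identification in nonlinear dynamic panel models under partial stationarity. arXiv:2401.00264.

Jaakkola, T., D. Sontag, A. Globerson and M. Meila (2010). Learning Bayesian network structure using LP relaxations. *Proceedings of AISTATS*.

Kitamura, Y. and J. Stoye (2018). Nonparametric analysis of random utility models. *Econometrica* 86, 1883–1909.

Kuo, F., I. Sloan, G. Wasilkowski and H. Woźniakowski (2010). On decompositions of multivariate functions. *Mathematics of Computation* 79, 953–966.

Li, L. (2026). Identification and counterfactual analysis in incomplete models with support and moment restrictions. arXiv:2603.07722.

Luenberger, D. (1969). *Optimization by Vector Space Methods*. Wiley.

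Manski, C. (1987). Semiparametric analysis of random effects linear models from binary panel data. *Econometrica* 55, 357–362.

Mbakop, E. (2023). Identification in some discrete choice models: A computational approach. arXiv:2305.15691.

Pakes, A. and J. Porter (2024). Moment inequalities for multinomial choice with fixed effects. *Quantitative Economics* 15, 1–25.

Pitowsky, I. (1991). Correlation polytopes: Their geometry and complexity. *Mathematical Programming* 50, 395–414.

Raghavendra, P. and D. Steurer (2009). How to round any CSP. *Proceedings of FOCS*.

Schennach, S. (2014). Entropic latent variable integration via simulation. *Econometrica* 82, 345–385.

Shi, X., M. Shum and W. Song (2018). Estimating semi-parametric panel multinomial choice models using cyclic monotonicity. *Econometrica* 86, 737–761.

## Appendix A. Proof of Theorem 1

For a signed measure $\mu$, let $\|\mu\|$ be the total mass of $|\mu|$. Fix $b$. We begin with three lemmas.

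**Lemma 1 (Approximation by Types).** *For any structure at $b$, there are measurable maps $\phi_n$ into $\Theta$ such that, for every $t$, almost surely $c_{\phi_n(\omega_t)}(\delta_t)=Y_t$ for all large $n$.*

*Proof.* Replacing $u$ by $\arctan u$, we may take $u$ bounded. Average the laws of $(\omega_t,\delta_{jt})$ over $t$. Under this average, let $K_j(\cdot\mid\omega)$ be a regular conditional distribution of the real second coordinate given the first.

Partition $\mathbb R$ into $(-\infty,-n)$, $[n,\infty)$, and the dyadic intervals $[k2^{-n},(k+1)2^{-n})$ between them. On a cell $I$, let $u_j^n(\cdot,\omega)$ be the $K_j(\cdot\mid\omega)$-average of $u_j(\cdot,\omega)$ over $I$. If $K_j(I\mid\omega)=0$, use the value at a fixed point of $I$ instead. In either case the value lies between the infimum and the supremum of $u_j(\cdot,\omega)$ on $I$. So $u_j^n(\cdot,\omega)$ is weakly increasing.

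The partitions are nested and generate the Borel sets. By martingale convergence, $u_j^n(d,\omega)\to u_j(d,\omega)$ for $K_j(\cdot\mid\omega)$-almost every $d$. Hence $u_j^n(\delta_{jt},\omega_t)\to u_j(\delta_{jt},\omega_t)$ almost surely for each $t$.

Let $\phi_n(\omega)$ have components $J\lfloor n\,u_j^n(\cdot,\omega)\rfloor+j$. After division by $Jn$ these have the same limits, and the limits have the unique maximizer $Y_t$. ∎

A *labeling* is a random vector $(\theta_1,\dots,\theta_T)\in\Theta^T$, defined jointly with $(Y,X)\sim P$, such that $c_{\theta_t}(\delta_t)=Y_t$ almost surely for all $t$. Labelings exist because constant types can produce any choice. The *discrepancy* of a labeling is

$$
\eta=\sum_{t<s}\eta_{ts},\qquad\eta_{ts}=\big\|\operatorname{law}(X_t,X_s,\theta_t)-\operatorname{law}(X_t,X_s,\theta_s)\big\|.
$$

**Lemma 2 (Duality).** *$Q(b)$ is the infimum of $\eta$ over all labelings.*

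*Proof.* For $t<s$, the signed measure defining $\eta_{ts}$ has density

$$
k_{ts}=\mathbb P(\theta_t=\theta\mid X_t,X_s)-\mathbb P(\theta_s=\theta\mid X_t,X_s)
$$

with respect to the product of the law of $(X_t,X_s)$ and counting measure on $\Theta$. Regard $k=(k_{ts})_{t<s}$ as an element of the direct sum of these $L^1$ spaces, so that $\|k\|=\eta$. The set $\mathcal K$ of attainable $k$ is nonempty, and it is convex because labelings can be mixed.

The underlying measures are $\sigma$-finite, so the dual unit ball is represented by $\mathcal H$. Minimum norm duality for convex sets (Luenberger, 1969, Section 5.13) gives

$$
\inf_{k\in\mathcal K}\|k\|=\sup_{h\in\mathcal H}\Big\{-\sup_{k\in\mathcal K}\langle h,k\rangle\Big\}.
$$

By antisymmetry, $\langle h,k\rangle=\mathbb E\sum_t\sum_{s\ne t}h_{ts}(X_t,X_s,\theta_t)$, which is at most $\mathbb E_P\,m_h$.

To approach this bound, enumerate $\Theta$. Let $\theta_t$ be the first type that produces $Y_t$ and comes within $\varepsilon$ of the $t$th supremum in (6). This choice is measurable. So $\sup_{k\in\mathcal K}\langle h,k\rangle=\mathbb E_P\,m_h$. ∎

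The next lemma uses the anchored decomposition of Kuo et al. (2010). Repairing approximately consistent marginals by mixing is also familiar from Raghavendra and Steurer (2009). We need a bound that does not depend on the sizes of the supports.

**Lemma 3 (Repair).** *For every labeling, there is $P'\in M(b)$ with $d_{TV}(P,P')\le18\eta$.*

*Proof.* Let $\mu_t$ be the law of $(X,\theta_t)$. Fix a covariate history $x^\circ$ and a type $\theta^\circ$. On signed measures over $(x,\theta)$, let $E_r$ be the pushforward that replaces $x_r$ by $x_r^\circ$. Let $F$ be the pushforward that replaces $\theta$ by $\theta^\circ$. These operators are commuting idempotent contractions.

For $S\subseteq\mathcal T$, put

$$
\Pi_S=\prod_{r\notin S}E_r,\qquad\Lambda_S=\prod_{r\in S}(I-E_r)\,\Pi_S.
$$

The $\Lambda_S$ are idempotent, $\Lambda_S\Lambda_{S'}=0$ for $S\ne S'$, and $\Pi_S=\sum_{S'\subseteq S}\Lambda_{S'}$. Moreover, $\|\Pi_{\{t,s\}}(\mu_t-\mu_s)\|=\eta_{ts}$. It follows that

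$$
\|\Lambda_S(\mu_t-\mu_s)\|\le2^{|S|}\eta_{ts}\qquad\text{for }S\subseteq\{t,s\}.
$$

*Step 1: a signed correction.* Define

$$
\zeta_t=\Lambda_\emptyset(\mu_1-\mu_t)+\sum_{s\ne t}\Lambda_{\{s\}}(\mu_s-\mu_t)+\sum_{s<t}\Lambda_{\{s,t\}}(\mu_s-\mu_t).
$$

For $S\subseteq\{t,s\}$, both $\Lambda_S(\mu_t+\zeta_t)$ and $\Lambda_S(\mu_s+\zeta_s)$ equal $\Lambda_S\mu_{\min S}$, with the convention $\min\emptyset=1$. Summing over these $S$ gives

$$
\Pi_{\{t,s\}}(\zeta_t-\zeta_s)=-\Pi_{\{t,s\}}(\mu_t-\mu_s).\tag{8}
$$

The three terms of $\zeta_t$, summed over $t$, give $\sum_t\|\zeta_t\|\le\eta+4\eta+4\eta=9\eta$.

*Step 2: a nonnegative correction.* Put $\rho=\sum_t|\zeta_t|$ and

$$
\nu_t=(\rho+\zeta_t)+F(\rho-\zeta_t)\ge0.
$$

Since $F\nu_t=2F\rho$, all the $\nu_t$ have the same $X$-marginal. Their common mass is $\kappa=2\|\rho\|\le18\eta$. The $\mu_t$ also share their $X$-marginal, so $F\mu_t=F\mu_s$. Together with (8), this yields

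$$
\Pi_{\{t,s\}}(\nu_t-\nu_s)=(I-F)\,\Pi_{\{t,s\}}(\zeta_t-\zeta_s)=-\Pi_{\{t,s\}}(\mu_t-\mu_s).\tag{9}
$$

*Step 3: the structure.* Let $\nu$ be a measure on $(x,\theta_1,\dots,\theta_T)$ with marginals $\nu_t$, obtained by making the types conditionally independent given $x$. Let $\mu$ be the law of $(X,\theta_1,\dots,\theta_T)$ under the labeling. Draw covariates and types from $(\mu+\nu)/(1+\kappa)$.

Take the fixed effects constant, $\epsilon_{jt}=\theta_t^j$, and $u(d,A_j,\epsilon_{jt})=\epsilon_{jt}(d)$. Assumption 2 holds by construction, and Assumption 3 holds by (9). The resulting law of $(Y,X)$ is $P'=(P+\kappa R)/(1+\kappa)$ for some probability measure $R$. Hence $d_{TV}(P,P')\le\kappa$. ∎

### Main Proof of Theorem 1

**Part (a).** Lemmas 2 and 3 give $\Delta(b)\le18Q(b)$.

For the other bound, take $P'\in M(b)$ and a structure that generates it. Let $\theta_t^n=\phi_n(\omega_t)$ be as in Lemma 1. Assumption 3 and antisymmetry give

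$$
\mathbb E\sum_t\sum_{s\ne t}h_{ts}(X_t,X_s,\theta_t^n)=0.
$$

Therefore

$$
\mathbb E_{P'}m_h\ge-2(T-1)\sum_t\mathbb P\big(c_{\theta_t^n}(\delta_t)\ne Y_t\big)\longrightarrow0.
$$

Since $|m_h|\le T(T-1)$, we obtain $\mathbb E_Pm_h\ge-2T(T-1)\,d_{TV}(P,P')$. Optimizing over $h$ and $P'$ proves (a).

**Part (b), discrete covariates.** Let $Q(b)=0$. Call $(j,d)$ an *item* if $d=x_{jt}'b$ for some period $t$ and some $x$ of positive probability. Enumerate the items as $i_1,i_2,\dots$.

Let $\mathcal O$ be the set of strict total orders on items that put $(j,d)$ above $(j,d')$ whenever $d>d'$. It is a closed subset of a countable product of two-point sets, so it is compact and metrizable. A type $\theta$ induces an order in $\mathcal O$ by lexicographic comparison of the pairs $(\theta^j(d),d)$.

By Lemma 2, there are labelings with $\eta\to0$. Replace their types by the induced orders $\succ_t$, and give the values of $(Y,X)$ the discrete topology. The laws of $(Y,X,\succ_1,\dots,\succ_T)$ are tight, so a subsequence converges weakly. The limit has three properties:

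- The law of $(Y,X)$ is $P$.
- The item $(Y_t,\delta_{Y_t,t})$ is almost surely the $\succ_t$-largest of the items $(j,\delta_{jt})$, because this event is closed.
- The vectors $(X_t,X_s,\succ_t)$ and $(X_t,X_s,\succ_s)$ have the same law, because $\eta\to0$.

Take the fixed effects constant, $\epsilon_{jt}=(j,\succ_t)$, and

$$
u\big(d,A_j,(j,\succ)\big)=\sum_n2^{-n}\,\mathbf 1\{i_n\preceq(j,d')\text{ for some item }(j,d')\text{ with }d'\le d\}.
$$

This function is measurable and weakly increasing in $d$, and it represents $\succ$ on items. So $P\in M(b)$.

**Part (b), revealing pairs.** We use Theorem 4(a), whose proof does not depend on Theorem 1. Let $Q(b)=0$ and take any labeling. For a revealing pair, $\|\mu_t-\mu_s\|=\eta_{ts}$. By connectedness, $\|\mu_t-\mu_1\|\le\eta$ for all $t$.

The matrix $q_{jt}=\mathbb P(c_{\theta_1}(\delta_t)=j\mid X)$ lies in $\mathcal P(\delta)$ by Lemma 4 below. It satisfies $\mathbb E\sum_{j,t}|q_{jt}-p_{jt}|\le T\eta$. Since $\eta$ can be arbitrarily small and $\mathcal P(\delta)$ is closed, $p\in\mathcal P(\delta)$ almost surely. Hence $b\in B^\dagger\subseteq B^*$. ∎

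## Appendix B. Proof of Proposition 2

Let $W$ be uniform on $[0,1]$, and let $G,H$ be fair bits, all three independent. Take $D=3$ and $b=e_1$. Product 2 has covariates $X_{2t}=(0,0,t)'$. Product 1 has covariates

$$
X_{11}=(W,0,1)',\qquad X_{12}=(2,G,2)',\qquad X_{13}=(-1,H,3)'.
$$

Define $P$ by the middle column of the table. It is generated by the model at $\beta_0=e_3$, by the remark after Lemma 4 and Theorem 4(a).

| $(G,H)$ | $(Y_1,Y_2,Y_3)$ | $(v_1,v_2,v_3)$ |
|---|---|---|
| $(0,0)$ | $(1,1,2)$ | $(-1,W^-,W^+)$ |
| $(0,1)$ | $(1,1,1)$ | $(W^-,-1,-1)$ |
| $(1,0)$ | $(2,1,1)$ | $(W^+,-1,-1)$ |
| $(1,1)$ | $(1,1,2)$ | $(-1,W^+,W^-)$ |

**The point $b$ lies in $\bar B$.** For $0<\varepsilon<1$, let $W^\pm=W\pm\varepsilon$ modulo 1. In period $t$, give product 1 the utility $\mathbf 1\{d\ge v_t\}$, with $v_t$ from the table, and give product 2 the utility $1/2$.

The table shows that $v_1$ and $v_2$ have the same law given $(W,G)$, and that $v_1$ and $v_3$ have the same law given $(W,H)$. The thresholds $v_2$ and $v_3$ have the same law given $(G,H)$, because $W^+$ and $W^-$ are both uniform. So Assumption 3 holds. The choices agree with the middle column except when $W^\pm$ wraps around, which has probability at most $2\varepsilon$. Hence $\Delta(b)=0$.

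**The point $b$ does not lie in $B^*$.** Suppose that a structure at $b$ generates $P$. Let $S(\omega)=\{d:u_1(d,\omega)>u_2(0,\omega)\}$, which is an upper set. All statements below hold almost surely.

On $\{G=0\}$ we have $W\in S(\omega_1)$. Assumption 3 for periods 1 and 2 then gives $W\in S(\omega_2)$ on this event.

Assumption 3 for periods 1 and 3 gives

$$
\mathbb P(W\in S(\omega_3)\mid H=0)=\mathbb P(Y_1=1\mid H=0)=\tfrac12.
$$

On $\{(G,H)=(1,0)\}$ we have $-1\in S(\omega_3)$, and so $W\in S(\omega_3)$. This accounts for the whole probability $1/2$. Thus $W\notin S(\omega_3)$ on $\{(G,H)=(0,0)\}$.

Condition on this last event, and put $v(\omega)=\inf(S(\omega)\cap[0,1])$, with $\inf\emptyset=1$. Then $v(\omega_2)\le W\le v(\omega_3)$. By Assumption 3, $\omega_2$ and $\omega_3$ have the same conditional law, so both inequalities are equalities. Hence $v(\omega_2)\in S(\omega_2)$ and $v(\omega_3)\notin S(\omega_3)$. This contradicts the equality of the two laws. ∎

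## Appendix C. Proof of Theorem 2

We specify three periods, and later periods repeat the third. Products that are not mentioned have zero covariates and utility $-1$. The population is divided into countably many segments of positive probability. Utilities are constant over time within each segment, so Assumption 3\* holds. Since $X$ is discrete, $B^*=\bar B$.

If the conditional choice probabilities of two periods agree, (2) is no restriction. If $Y_t=j$ and $Y_s=k\ne j$ with conditional probability one, then (2) excludes exactly those $b$ for which

$$
\delta_{js}\ge\delta_{jt}\quad\text{and}\quad\delta_{ks}\le\delta_{kt}.\tag{10}
$$

Let $V=\{e_1/n\pm e_d:\ n\ge1,\ 2\le d\le D\}$. Then $v'b>0$ for all $v\in V$ if and only if $b$ is a positive multiple of $e_1$. All such multiples belong to $B^*$ by rescaling the index in $u$.

Both designs contain a *base segment*. In it, $X_{12}=X_{13}=e_1$ and all other covariates are zero. The utilities are $u_1(d)=\mathbf 1\{d>0\}$ and $u_2=1/2$, so $Y=(2,1,1)$. In both designs, every pair of periods distinguishes this segment from the others. By (10), its contribution to (2) is exactly $b_1>0$.

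**Part (a).** Add segments $(v,\sigma)\in V\times\{1,2\}$, with the two values of $\sigma$ equally likely given $v$. Let $a(v,\sigma)\in(0,1]$ be one-to-one, and set

$$
X_{11}=X_{21}=0,\qquad X_{12}=e_1,\quad X_{22}=v,\qquad X_{13}=X_{23}=a(v,\sigma)e_1.
$$

With $u_\sigma(d)=\mathbf 1\{d>0\}$ and $u_{3-\sigma}=1/2$, the choices at $\beta_0=e_1$ are $Y=(3-\sigma,\sigma,\sigma)$.

Given $(X_1,X_2)$, periods 1 and 2 both have choice probabilities $(1/2,1/2)$. Periods 2 and 3 have identical choices. By (10), periods 1 and 3 exclude only $b_1=0$. So $B_0=\{b_1>0\}$.

Now $X_3$ determines the segment, so (4) applies with $Z=X_3$ and $C=\{1,2\}$. Suppose that $b_1>0$ and $v'b\le0$. In segment $(v,2)$, product 1 peaks in period 2 and product 2 peaks in period 1. Neither is chosen at that peak, so the sum in (4) is zero. Hence every $b\in B^*$ has $v'b>0$ for all $v\in V$.

**Part (b).** Instead add one segment for each $v\in V$, with the following covariates.

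| | $t=1$ | $t=2$ | $t=3$ |
|---|---|---|---|
| $j=1$ | $0$ | $e_1$ | $v$ |
| $j=2$ | $-e_1$ | $0$ | $e_1$ |
| $j=3$ | $-v$ | $-e_1$ | $0$ |

The utilities $u_1=1$, $u_2(d)=2\cdot\mathbf 1\{d\ge0\}$ and $u_3(d)=3\cdot\mathbf 1\{d\ge0\}$ give $Y=(1,2,3)$ at $\beta_0=e_1$.

By (10), pairwise comparisons given $X$ in these segments exclude only the hyperplanes $b_1=0$ and $v'b=0$. Their union is a null set.

The covariate $X_1$ determines the segment, so (4) applies with $Z=X_1$ and $C=\{1,2,3\}$. If $b_1>0$ and $v'b\le0$, products 1, 2 and 3 peak in periods 2, 3 and 1, respectively. The sum in (4) is again zero, so $B^*$ is the ray through $e_1$. ∎

## Appendix D. Proof of Theorem 3

Pitowsky (1991) proves that the following problem is NP-complete. Given rationals $\pi_{kl}$ for $1\le k\le l\le n$, decide whether some random vector $\xi\in\{0,1\}^n$ has $\mathbb E\xi_k\xi_l=\pi_{kl}$ for all $k\le l$.

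These numbers determine the bivariate distributions, and we may assume that those are nonnegative. After relabeling values, we are given laws $q_{kl}$ on $\{1,2\}^2$ for $k<l$. We must decide whether they are the marginals of a law $\lambda$ on $\{1,2\}^n$.

**Step 1: a circulation.** Arrange the pairs $k<l$ in a cycle. For each pair, create a root vertex with label $k$ and two middle vertices with label $l$, indexed by $y\in\{1,2\}$. Add the following arcs:

- from the root to middle vertex $y$, an arc with mark $y$ and weight $q_{kl}(y,1)+q_{kl}(y,2)$;
- from middle vertex $y$ to the next root, for each $y'\in\{1,2\}$, an arc with mark $y'$ and weight $q_{kl}(y,y')$.

Delete arcs of weight zero. Write $w_e$ and $y_e$ for the weight and mark of arc $e$. At each vertex, incoming and outgoing weights are equal.

A *routing* assigns to each arc $e$ a nonnegative measure $\lambda_e$ on $\{1,2\}^n$ of mass $w_e$, subject to two conditions. First, $\lambda_e$ is concentrated on $\{\xi_k=y_e\}$, where $k$ is the label of the tail of $e$. Second, at each vertex the incoming and outgoing measures have the same sum.

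A routing exists if and only if $\lambda$ exists. Given $\lambda$, use its restrictions to $\{\xi_k=y\}$ and $\{\xi_k=y,\xi_l=y'\}$. Conversely, in a routing the same probability measure $\lambda$ leaves every root, and the arcs must carry exactly these restrictions. Their masses show that $\lambda$ has marginals $q_{kl}$.

**Step 2: a panel.** Name the vertices and arcs by distinct positive integers. For a vertex $a$ with label $k(a)$ and an arc $e$, let $x(a,e)$ be the history in which both products have

$$
X_{j1}=(0,0)',\qquad X_{j2}=(k(a),a)',\qquad X_{j3}=(0,e)'.
$$

Each arc $e$ from $a$ to $a'$ contributes two support points, each of probability $w_e/(2\sum_{e'}w_{e'})$:

- a *forward* point with $X=x(a,e)$ and $Y=(2,y_e,1)$;
- a *backward* point with $X=x(a',e)$ and $Y=(1,2,2)$.

This law $P$ has polynomial size. It is generated by the model at $\beta_0=(0,1)'$, by the remark after Lemma 4 and Theorem 4(a).

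At $b=(1,0)'$, both indices in period 2 strictly exceed those in periods 1 and 3, so (2) is trivial for pairs that involve period 2. Periods 1 and 3 both have choice probabilities $(1/2,1/2)$ given $(X_1,X_3)$. So $b\in B_0$.

**Step 3: a structure gives a routing.** Suppose that $b\in B^*$. For $k=0,\dots,n$, let $\xi_k(\omega)=1$ if $u_1(k,\omega)>u_2(k,\omega)$, and let $\xi_k(\omega)=2$ otherwise. Write $\xi=(\xi_1,\dots,\xi_n)$, and call $\omega$ *active* if $\xi_0(\omega)=1$.

The pair $(X_2,X_3)$ determines the support point, so $\omega_2$ and $\omega_3$ have the same law at each point. The values of $Y_1$ and $Y_3$ then show that at forward points exactly $\omega_2$ and $\omega_3$ are active. At backward points only $\omega_1$ is active.

Let $\lambda_e$ be $w_e$ times the law of $\xi(\omega_2)$ at the forward point of $e$. It is concentrated on the required set because $Y_2=y_e$ there.

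Apply Assumption 3 to periods 1 and 3, restricted to active values. It shows that $\xi(\omega_1)$ has law $\lambda_e/w_e$ at the backward point of $e$. Now apply it to periods 1 and 2, again restricted to active values. This gives

$$
\sum_{e\text{ entering }a}\lambda_e=\sum_{e\text{ leaving }a}\lambda_e\qquad\text{for every vertex }a.
$$

So $(\lambda_e)$ is a routing.

**Step 4: a routing gives a structure.** Every pattern $(\xi_0,\dots,\xi_n)$ is produced by the weakly increasing utilities

$$
u_j(d)=2\lfloor d\rfloor+\mathbf 1\{\xi_{\lfloor d\rfloor}=j\},\qquad d\in[0,n+1),
$$

extended by constants outside this interval. Call the pattern $(2,\dots,2)$ *idle*.

At the forward point of $e$, let $\omega_1$ be idle, and let $\omega_2=\omega_3$ be active with $\xi\sim\lambda_e/w_e$. At the backward point, let $\omega_1$ be active with this law, and let $\omega_2=\omega_3$ be idle. These patterns produce the prescribed choices.

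Assumption 3 is immediate for the pairs $\{2,3\}$ and $\{1,3\}$. For $\{1,2\}$, the active parts agree because the routing is conserved at each vertex. The idle parts agree because the weights are conserved. So $b\in B^*$. ∎

## Appendix E. Proof of Theorem 4

**Lemma 4 (Paths and Utilities).** *Fix $\delta$. A sequence $(c_t)$ comes from a path if and only if there are weakly increasing functions $u_j$ such that, for every $t$, $c_t$ is the unique maximizer of $u_j(\delta_{jt})$.*

*Proof.* Suppose that such functions exist, and let $R$ be nonempty. Choose $j$ that attains $\max_j\max_{t\in R}u_j(\delta_{jt})$. By monotonicity, $j$ attains this value in every period of $S_j(R)$. So $c_t=j$ in those periods. Remove them and repeat, starting from $R=\mathcal T$. This produces a path.

Conversely, take a path $(R_1,j_1),\dots,(R_m,j_m)$ and put $d_i=\max_{t\in R_i}\delta_{j_it}$. Define

$$
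u_j(d)=\max\big(\{0\}\cup\{m+1-i:\ j_i=j,\ d_i\le d\}\big).
$$

If period $t$ is removed at step $i$, then $\delta_{j_it}=d_i$, while $\delta_{j_{i'}t}<d_{i'}$ for all $i'<i$. The largest utility in period $t$ is therefore $m+1-i$, and only $j_i$ attains it. ∎

*Remark.* Suppose that all products have the same index in each period, and that this index differs across periods. Then $S_j(R)$ is a singleton that does not depend on $j$. Every choice sequence comes from a path, so $\mathcal P(\delta)$ contains every matrix of choice probabilities.

**Part (a).** Under Assumption 3\*, $(X,\omega_1)$ has the law of $(X,\omega_t)$. So the maximizer $c_t$ of $u_j(\delta_{jt},\omega_1)$ is almost surely unique, and $\mathbb P(c_t=j\mid X)=p_{jt}$. Lemma 4 gives $p\in\mathcal P(\delta)$.

Conversely, suppose that $p\in\mathcal P(\delta)$ almost surely. Represent $p$ by the probability vector on paths that has the smallest Euclidean norm. There are only finitely many possible networks, so this vector is a measurable function of $X$.

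Given $(Y,X)$, draw one path for each period $t$, independently, from this distribution conditioned on assigning $Y_t$ to period $t$. Given $X$ alone, all $T$ paths have the same distribution. Let $\epsilon_{jt}$ be the step function $u_j$ that Lemma 4 builds from the $t$th path, and take the fixed effects constant. This structure satisfies Assumption 3\* and generates $P$.

For the size bound, note that

$$
R\setminus S_j(R)=R\cap\{t:\delta_{jt}<\max_{s\in R}\delta_{js}\}.
$$

By induction, every node has the form $\{t:\delta_{jt}<d_j\ \forall j\}$ with $d_j\in\{\delta_{j1},\dots,\delta_{jT},\infty\}$. There are at most $(T+1)^J$ such sets.

**Part (b).** Necessity follows from (4) and (5) with $Z=X$.

For sufficiency, take $z\in\mathbb R^{J\times3}$. The minimum of $\sum_tz_{c_tt}$ over path sequences is $V(\mathcal T)$, where $V(\emptyset)=0$ and

$$
V(R)=\min_j\Big\{\sum_{t\in S_j(R)}z_{jt}+V(R\setminus S_j(R))\Big\}.\tag{11}
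$$

By the separating hyperplane theorem, it suffices to show that (7) implies $\sum_{j,t}z_{jt}p_{jt}\ge V(\mathcal T)$.

Adding a constant to all weights of one period shifts both sides equally. We may thus assume that $\min_jz_{jt}=0$ for each $t$. Then $z\ge0$, and $V$ vanishes on singletons. The case $V(\mathcal T)=0$ is trivial, so rescale to $V(\mathcal T)=1$. Put $y_t=V(\mathcal T\setminus\{t\})\ge0$.

Let $\tau_j$ be the first period in the ranking of product $j$. On the polytope

$$
\mathcal A=\{a\in\mathbb R_+^3:\ a_t+a_s\le1\text{ for }t\ne s\},
$$

consider the affine function

$$
g(a)=\sum_j\Big[(1-a_{\tau_j})\,p_j^{(1)}+a_{\tau_j}\,p_j^{(2)}\Big].
$$

The vertices of $\mathcal A$ are $0$, the three unit vectors, and $(\frac12,\frac12,\frac12)$. The values of $g$ there are, respectively, $\sum_jp_j^{(1)}$, the three pair sums in (7), and $(3-\sum_jp_j^{(3)})/2$. So (7) says exactly that $g\ge1$ on $\mathcal A$.

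Choose a coordinatewise maximal element $a$ of $\{a\in\mathcal A:a\le y\}$. For each $t$, either $a_t=y_t$, or $a_t+a_s=1$ for some $s\ne t$.

Fix $j$ and, for this step only, number the periods in the order of its ranking. We claim that

$$
\sum_tz_{jt}p_{jt}\ge(1-a_1)p_{j1}+a_1p_{j2}.\tag{12}
$$

Put $\tilde z=z_{j2}+z_{j3}\mathbf 1\{\delta_{j3}=\delta_{j2}\}$. Equation (11) at $R=\{2,3\}$ gives $\tilde z\ge y_1\ge a_1$. By the tie-breaking rule, the left side of (12) is at least $z_{j1}p_{j1}+\tilde zp_{j2}$. There are two cases.

- *Suppose that $\delta_{j1}=\delta_{j2}$.* Then $p_{j2}\ge p_{j1}$, and (11) at $\mathcal T$ gives $z_{j1}+\tilde z\ge1$. Hence
$$
z_{j1}p_{j1}+\tilde zp_{j2}=(z_{j1}+\tilde z)p_{j1}+\tilde z(p_{j2}-p_{j1})\ge p_{j1}+a_1(p_{j2}-p_{j1}).
$$

- *Suppose that $\delta_{j1}>\delta_{j2}$.* Equation (11) at $\mathcal T$, $\{1,3\}$ and $\{1,2\}$ gives $z_{j1}\ge\max\{1-y_1,y_2,y_3\}$. If $a_1=y_1$, it follows that $z_{j1}\ge1-a_1$. Otherwise $1-a_1=a_s\le y_s\le z_{j1}$ for some $s\ne1$. Together with $\tilde z\ge a_1$, this gives (12).

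Summing (12) over $j$ yields $\sum_{j,t}z_{jt}p_{jt}\ge g(a)\ge1$, as required.

**Part (c).** Necessity again follows from (4). For $T=2$, add a third period with $\delta_3=\delta_2$ and $p_{j3}=p_{j2}$. Each inequality in (7) then either is trivial or reduces to $\sum_jp_j^{12}\ge1$. So part (b) applies.

For $J=2$, the pair inequalities imply that $p_{1t}\ge p_{1s}$ whenever $\delta_{1t}\ge\delta_{1s}$ and $\delta_{2t}\le\delta_{2s}$. Let $U$ be uniform on $[0,1]$. Set $c_t=1$ if $U\le p_{1t}$, and $c_t=2$ otherwise. This random sequence has marginals $p$.

For any nonempty $R$, some product $j$ is chosen throughout $S_j(R)$. Otherwise there would be $t\in S_1(R)$ with $c_t=2$ and $s\in S_2(R)$ with $c_s=1$. But then $p_{1t}\ge p_{1s}\ge U$, a contradiction. So $(c_t)$ always comes from a path, and $p\in\mathcal P(\delta)$. ∎
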